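# Communication Thresholds for Uniform Robustness of Distributed MPC with Warm-Started Accelerated Dual Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed model predictive control (MPC), a coordinator can run $\ell$ rounds of accelerated dual ascent per sampling period on a dual problem regularized with weight $\epsilon$, keeping the multipliers between periods. Belgioioso et al. proved that this scheme is locally input-to-state stable for large $\ell$. Their optimizer contracts once $\ell$ is of order $\epsilon^{-1/2}$. We show that this order does not give an $\epsilon$-independent disturbance gain from all feasible initial states. For one fixed linear plant and any fixed admissible step size, every budget between a constant and a constant times $\epsilon^{-2/3}$ admits a disturbance of size $O(\ell^{-1/2}+\epsilon\ell^{3/2})$ that sustains an oscillation of fixed amplitude just outside the feasible set. This holds however the input is selected or averaged from the second half of the iterates. The exponent is sharp within that class of rules. For every linear plant with bounded polyhedral local constraints and standard terminal ingredients, the iterate of least residual gives input-to-state stability uniformly in $\epsilon$ with $O(\epsilon^{-2/3})$ rounds, as long as the local problems remain feasible. For the last iterate, $O(\epsilon^{-1})$ rounds suffice.

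## 1. Introduction

Generators that share a transmission line, and vehicles that share a road, have separate dynamics but common constraints. Model predictive control (MPC) handles such constraints by solving an optimal control problem (OCP) at every sampling instant. Dual decomposition distributes this computation: a coordinator prices the shared resources, and each agent answers with its preferred plan. Every price update costs a round of communication, so the iteration must be truncated.

Belgioioso et al. (2022) studied this truncation. They regularize the dual problem with a weight $\epsilon>0$, run $\ell$ rounds of accelerated dual ascent (ADA), and warm start the next period with the result. They show that the optimizer contracts when $\ell>2/\sqrt{\alpha\epsilon}-1$, where $\alpha$ is the step size. They also show that, for small $\epsilon$, the closed loop is locally input-to-state stable (ISS) for all $\ell$ beyond some threshold. They leave the precise size of the stability bounds open.

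Regularization softens the shared constraints, so one wants $\epsilon$ small. This paper asks how the threshold must grow as $\epsilon\to0$ if the disturbance gain is to stay bounded, from every feasible initial state. For linear agents with bounded polyhedral local constraints, standard terminal ingredients and a fixed step size, we prove three results. The first two concern trajectories on which the agents' local problems remain feasible.

1. The exactly solved regularized controller is ISS with constants independent of $\epsilon$.
2. The truncated scheme has the same property with $O(\epsilon^{-2/3})$ rounds if it applies the iterate of least residual. With the last iterate, as in the original scheme, $O(\epsilon^{-1})$ rounds suffice.
3. For one fixed plant, the threshold is $\Omega(\epsilon^{-2/3})$ under every rule that selects or averages plans from the second half of the iterates. Without regularization the threshold is infinite, since disturbances of size $O(\ell^{-1/2})$ sustain an oscillation of fixed amplitude.

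The third result is the main one. A slight infeasibility winds up the multipliers without changing the input. In the next period, momentum turns the stored multipliers into a price oscillation that outlasts the budget. The resulting input error returns the plant to the boundary of the feasible set, and the cycle repeats.

Sufficient iteration bounds for time-distributed MPC are given by Liao-McPherson et al. (2020), Zanelli et al. (2021), Skibik and Nicotra (2022) and Pierer von Esch et al. (2026). Giselsson and Rantzer (2014) give an online stopping test for dual decomposition. We know of no earlier lower bound on the threshold in terms of the regularization. Zeilinger et al. (2014) prove ISS of soft-constrained MPC for a given penalty, whereas we need uniformity in the penalty.

Our upper bound uses the known $O(\ell^{-3/2})$ rate for the least residual of accelerated methods (Monteiro and Svaiter, 2013; Kim and Fessler, 2018; Li et al., 2022). Its sharpness over smooth convex functions was observed numerically by Taylor et al. (2017) and established by Du (2026). In those results the objective and the starting point may be chosen for each $\ell$. Here the plant is fixed, and the closed loop must itself produce a bad starting point in every period. Our proof uses a Huber function, a standard hard instance (Drori and Teboulle, 2014), and the rate at which momentum methods contract phase-space area (see França et al., 2020).

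*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\|d\|_\infty=\sup_t\|d_t\|$. The componentwise positive part is $[\cdot]_+$, the projection onto $\Omega$ is $\Pi_\Omega$, and $\operatorname{sat}=\Pi_{[-1,1]}$. The letter $C$ denotes positive constants that may change from line to line. Constants may depend on the problem data and on the numbers $\alpha,\bar\epsilon$ fixed in Section 3, but never on $\epsilon$ or $\ell$.

## 2. Problem Setting

Agents $i=1,\dots,M$ have dynamics and constraints
$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t+d^i_t,\qquad x^i_t\in\mathcal X^i,\quad u^i_t\in\mathcal U^i, \tag{1}
$$
and share the constraints
$$
\textstyle\sum_i \big(E^i_uu^i_t+E^i_xx^i_t\big)\le\bar b. \tag{2}
$$
Symbols without an agent index are stacked over the agents. The OCP minimizes
$$
\tfrac12\|\xi_N\|_P^2+\tfrac12\textstyle\sum_{k=0}^{N-1}\big(\|\xi_k\|_Q^2+\|\nu_k\|_R^2\big)
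$$
over plans $\nu$, where $\xi$ is the undisturbed prediction from $\xi_0=x$. The constraints in (1) and (2) are imposed at stages $0,\dots,N-1$, and $\xi^i_N\in\mathcal X^i_f$.

**Assumption 1.** The following hold.

(i) $\mathcal X^i$ and $\mathcal U^i$ are bounded polyhedra with the origin in their interior, and $\bar b>0$.

(ii) $Q,R,P$ are positive definite and block diagonal over the agents.

(iii) Each $\mathcal X^i_f\subseteq\mathcal X^i$ is a polyhedron containing the origin. For some block diagonal $K$, the law $u=-Kx$ leaves $\prod_i\mathcal X^i_f$ invariant and satisfies the input constraints and (2) on it. Moreover, $(A-BK)^\top P(A-BK)-P\preceq-Q-K^\top RK$.

This is the assumption of Belgioioso et al. (2022), with boundedness added and the requirements on (2) made explicit.

Eliminating the states gives
$$
\min_{\nu\in\mathcal Z(x)}f(\nu,x)\quad\text{s.t.}\quad E\nu+Fx\le b. \tag{3}
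$$
Here $f$ is a nonnegative quadratic form with Hessian $H\succ0$ in $\nu$, and $\mathcal Z(x)$ collects the local constraints, including the terminal ones. Let $\Gamma_N$ be the set of states for which (3) is feasible, and let
$$
X=\{x:\mathcal Z(x)\ne\emptyset\}\supseteq\Gamma_N .
$$
The set $X$ is a bounded polyhedron.

For $\epsilon>0$, regularizing the dual of (3) amounts to solving
$$
S^p_\epsilon(x,b)=\arg\min_{\nu\in\mathcal Z(x)}\ f(\nu,x)+\tfrac1{2\epsilon}\big\|[E\nu+Fx-b]_+\big\|^2. \tag{4}
$$
Our benchmark is the feedback $\kappa_\epsilon(x)=\Xi S^p_\epsilon(x,b)$, where $\Xi$ extracts the first input.

This feedback and the algorithm below are defined on all of $X$. We call a trajectory *admissible* if it stays in $X$. When $d=0$ and $x_0\in X$, admissibility follows from Assumption 1(iii), whichever plans in $\mathcal Z(x_t)$ are applied.

## 3. Distributed Optimization Strategy

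Given multipliers $\lambda$, the agents compute their best responses in parallel, and the coordinator forms the constraint value:
$$
\nu(\lambda,x)=\arg\min_{\nu\in\mathcal Z(x)}f(\nu,x)+\lambda^\top E\nu,\qquad g(\lambda,x)=E\nu(\lambda,x)+Fx-b .
$$
By strong convexity, $\nu(\cdot,x)$ is Lipschitz uniformly in $x$. The regularized dual cost
$$
\psi(\lambda)=\tfrac\epsilon2\|\lambda\|^2-\min_{\nu\in\mathcal Z(x)}\{f(\nu,x)+\lambda^\top(E\nu+Fx-b)\}
$$
is $\epsilon$-strongly convex. Its gradient $\epsilon\lambda-g(\lambda,x)$ is $(L+\epsilon)$-Lipschitz, where $L=\|EH^{-1}E^\top\|$. For $\epsilon>0$, let $S^d_\epsilon(x)$ be its minimizer over $\lambda\ge0$.

Throughout, we fix $\alpha,\bar\epsilon>0$ such that $\varrho:=1-\alpha(L+\bar\epsilon)>0$, and we let $\epsilon\in[0,\bar\epsilon]$. Define
$$
\theta_{-1}=0,\qquad\theta_j=\tfrac12\Big(1+\sqrt{1+4\theta_{j-1}^2}\Big),\qquad\zeta_0=0,\qquad\zeta_{j+1}=\frac{\theta_j-1}{\theta_{j+1}} .
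$$
For $j\ge0$ we have $\theta_j^2-\theta_j=\theta_{j-1}^2$, $(j+2)/2\le\theta_j\le j+1$ and $0\le\zeta_j<1$.

**Algorithm 1** (Semi-decentralized ADA; Belgioioso et al., 2022). Given $x\in X$ and $\mu_0=\lambda_0$, compute for $j=0,\dots,\ell-1$
$$
\mu_{j+1}=\big[\lambda_j+\alpha(g(\lambda_j,x)-\epsilon\lambda_j)\big]_+,\qquad\lambda_{j+1}=\mu_{j+1}+\zeta_{j+1}(\mu_{j+1}-\mu_j). \tag{5}
$$

At time $t$ the algorithm is run with $x=x_t$ and $\lambda_0=\lambda^t$. The next warm start is $\lambda^{t+1}=\lambda_\ell$.

An *output rule* chooses $u_t$ as a convex combination of the inputs $\Xi\nu(\lambda_j,x_t)$, $\ell/2\le j\le\ell$. The weights may depend on any information. Two rules are of particular interest.

- The *last-iterate rule* takes $j=\ell$. This is the original scheme.
- The *least-residual rule* takes an index $\ell/2\le j<\ell$ that minimizes $\|\mu_{j+1}-\lambda_j\|$, for $\ell\ge2$. The coordinator can announce this index in its final broadcast.

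### 3.1 Convergence Analysis

The first lemma is the estimate of Beck and Teboulle (2009) with the residual term retained, as in Li et al. (2022). We include the proof because we need arbitrary comparison points and starting indices.

**Lemma 1.** Let $\psi$ be any convex function with $(L+\bar\epsilon)$-Lipschitz gradient, and let $\Omega$ be closed and convex. Run $\mu_{j+1}=\Pi_\Omega(\lambda_j-\alpha\nabla\psi(\lambda_j))$ with the extrapolation in (5) from an index $J\ge0$, where $\mu_J\in\Omega$ if $J\ge1$. For $\bar\lambda\in\Omega$, put
$$
\omega_j=\theta_j\lambda_j-(\theta_j-1)\mu_j,\qquad\mathcal E_j=2\alpha\theta_{j-1}^2\big(\psi(\mu_j)-\psi(\bar\lambda)\big)+\|\omega_j-\bar\lambda\|^2 .
$$
Then the following hold for $j\ge J$.

(i) $\mathcal E_{j+1}\le\mathcal E_j-\varrho\,\theta_j^2\|\mu_{j+1}-\lambda_j\|^2$.

(ii) Suppose that $\bar\lambda$ minimizes $\psi$ on $\Omega$ and that $r\ge\max\{\sqrt{\mathcal E_J},\|\mu_J-\bar\lambda\|\}$. Then $\omega_j,\mu_j,\lambda_j$ lie within $r$ of $\bar\lambda$, and both $\|\mu_{j+1}-\mu_j\|$ and $\|\lambda_j-\mu_j\|$ are at most $2r/\theta_j$.

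*Proof:* For $\eta\in\Omega$, convexity, smoothness and the projection inequality give
$$
2\alpha\big(\psi(\mu_{j+1})-\psi(\eta)\big)\le\|\lambda_j-\eta\|^2-\|\mu_{j+1}-\eta\|^2-\varrho\|\mu_{j+1}-\lambda_j\|^2 .
$$
The definitions give
$$
\lambda_j=(1-\theta_j^{-1})\mu_j+\theta_j^{-1}\omega_j,\qquad\mu_{j+1}=(1-\theta_j^{-1})\mu_j+\theta_j^{-1}\omega_{j+1}. \tag{6}
$$
Take $\eta=(1-\theta_j^{-1})\mu_j+\theta_j^{-1}\bar\lambda$, bound $\psi(\eta)$ by convexity, and multiply by $\theta_j^2$. This proves (i). In (ii), part (i) yields $\|\omega_j-\bar\lambda\|\le r$, and the other claims follow from (6) by induction. □

The second lemma converts residuals into input errors with no loss as $\epsilon\to0$.

**Lemma 2.** Under Assumption 1, the following hold for $\epsilon\in(0,\bar\epsilon]$ and $x\in X$.

(i) $S^p_\epsilon(x,b')$ is Lipschitz in $(x,b')$, for arbitrary right-hand sides $b'$, with a constant independent of $\epsilon$.

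(ii) $\|S^p_\epsilon(x,b)\|\le C\|x\|$ and $\epsilon\|S^d_\epsilon(x)\|\le C_d\|x\|$ for a constant $C_d>0$.

(iii) If $\mu=[\lambda-\alpha\nabla\psi(\lambda)]_+$, then $\|\nu(\lambda,x)-S^p_\epsilon(x,b)\|\le C\|\mu-\lambda\|$.

*Proof:* (i) With a slack variable, (4) is a strictly convex parametric quadratic program, so its solution is continuous (Bemporad et al., 2002). At a given parameter, let $I$ index the violated coupling constraints. Choose a maximal set of active local constraints whose normals in $\nu$ are independent. The solution then minimizes
$$
f+\tfrac1{2\epsilon}\|E_I\nu+F_Ix-b'_I\|^2
$$
on the affine set where these local constraints hold with equality.

Write this set as $\nu^0(x)+T\eta$, where the affine function $\nu^0(x)$ minimizes $f$ on it and $T^\top HT$ is the identity. With $\tilde E=E_IT$, the minimizer is
$$
\eta=-(\epsilon\,\mathrm{Id}+\tilde E^\top\tilde E)^{-1}\tilde E^\top\big(E_I\nu^0(x)+F_Ix-b'_I\big).
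$$
For every $\epsilon>0$, the matrix in front has norm at most that of the pseudoinverse of $\tilde E$. Thus $S^p_\epsilon$ is a continuous selection, on a convex set, from finitely many affine maps with uniformly bounded slopes. This proves (i).

For the other two parts, comparing optimality conditions shows that
$$
\epsilon\mu=[g(\mu,x)-e]_+\quad\Longrightarrow\quad\nu(\mu,x)=S^p_\epsilon(x,b+e). \tag{7}
$$

(ii) The first bound follows from (i) and $S^p_\epsilon(0,b)=0$. The dual solution satisfies the premise of (7) with $e=0$. Hence $\epsilon S^d_\epsilon(x)=[ES^p_\epsilon(x,b)+Fx-b]_+$, and $b>0$ gives the second bound.

(iii) Let $e=\nabla\psi(\lambda)-\nabla\psi(\mu)+(\mu-\lambda)/\alpha$, so that $\|e\|\le2\|\mu-\lambda\|/\alpha$. The vector
$$
g(\mu,x)-e-\epsilon\mu=(\lambda-\mu)/\alpha-\nabla\psi(\lambda)
$$
is normal to the nonnegative orthant at $\mu$. This is the premise of (7). Now use (i) and the Lipschitz continuity of $\nu(\cdot,x)$. □

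## 4. Stability and Robustness Analysis

A lower bound cannot come from the behavior near the origin. If $x$ and $\lambda_0$ are small, then $g(\lambda_0,x)$ is close to $-b<0$. Hence $\lambda_j=0$ for all $j\ge1$, and a single round reproduces optimal MPC. We therefore consider all admissible trajectories, beginning with the benchmark.

**Theorem 1** (Uniform ISS of the regularized law). Under Assumption 1, there are $C,\gamma>0$ and $\beta\in(0,1)$ such that, for every $\epsilon\in(0,\bar\epsilon]$, every admissible trajectory of $x_{t+1}=Ax_t+B\kappa_\epsilon(x_t)+d_t$ satisfies
$$
\|x_t\|\le C\beta^t\|x_0\|+\gamma\|d\|_\infty .
$$

*Proof:* See Appendix A. □

Any growth of the gain as $\epsilon\to0$ is therefore caused by truncation. The next theorem gives budgets that prevent it.

**Theorem 2** (Sufficient budgets). Under Assumption 1, there are $C_1,C,\gamma_0>0$ and $\beta\in(0,1)$ with the following property. Let $\epsilon\in(0,\bar\epsilon]$, and use either

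(a) the least-residual rule with $\ell\ge C_1\epsilon^{-2/3}$, or

(b) the last-iterate rule with $\ell\ge C_1\epsilon^{-1}$.

Then every admissible closed-loop trajectory satisfies
$$
\|x_t\|+\epsilon\|\lambda^t\|\le C\beta^t\big(\|x_0\|+\epsilon\|\lambda^0\|\big)+\gamma_0\|d\|_\infty .
$$

*Proof:* See Appendix B. □

Outside $\Gamma_N$ the multipliers can be of order $1/\epsilon$. The least residual is at most of order $\ell^{-3/2}$ times the initial dual error, which explains the exponent in (a). Our main result shows that this loss does occur in closed loop.

**Theorem 3** (Small disturbances sustain an oscillation). For every horizon $N\ge3$, the two-agent problem of Section 5 satisfies Assumption 1 and has a state $x_0\in\Gamma_N$ with the following property. For all $\alpha,\bar\epsilon$ as in Section 3, there are $\ell_0,c_0,C>0$ such that, whenever
$$
\epsilon\in[0,\bar\epsilon],\qquad\ell\ge\ell_0,\qquad\epsilon\ell^{3/2}\le c_0,
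$$
there is a disturbance sequence with
$$
\|d\|_\infty\le C\big(\ell^{-1/2}+\epsilon\ell^{3/2}\big) \tag{8}
$$
for which, under every output rule, the trajectory from $x_0$ and $\lambda^0=0$ is admissible and satisfies
$$
\|x_t\|\ge\sqrt6\qquad\text{for all }t\ge3 .
$$
Under the last-iterate and least-residual rules, a coupling constraint is also violated by at least $1$ at every $t\ge2$.

*Proof:* See Appendix C. □

Neither the plant nor $x_0$ depends on $\epsilon$, $\ell$ or $\alpha$, and $\lambda^0=0$ is an exact dual solution at $x_0$. When $\ell$ is any fixed multiple of $\epsilon^{-1/2}$, the disturbance gain is at least of order $\epsilon^{-1/4}$. When $\epsilon=0$, it is at least of order $\sqrt\ell$.

The trajectory leaves $\Gamma_N$, though never by more than $\|d\|_\infty$. It does not start near the origin, so there is no conflict with the local theorem of Belgioioso et al. (2022).

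For a given output rule, define the threshold $\ell^*(\epsilon,\gamma)$ as the least $\ell'$ such that, for every $\ell\ge\ell'$, all admissible trajectories with $x_0\in\Gamma_N$ and $\lambda^0=0$ satisfy $\limsup_t\|x_t\|\le\gamma\|d\|_\infty$.

**Corollary 4** (Order of the threshold). Consider the problem of Section 5, and fix $\gamma\ge\gamma_0$. As $\epsilon\downarrow0$:

(i) $\ell^*(\epsilon,\gamma)=\Omega(\epsilon^{-2/3})$ for every output rule;

(ii) $\ell^*(\epsilon,\gamma)=\Theta(\epsilon^{-2/3})$ for the least-residual rule.

Moreover, $\ell^*(0,\gamma)=\infty$ for every output rule.

*Proof:* If $\ell$ is large and $\epsilon\ell^{3/2}$ is below a small constant, then (8) gives $\gamma\|d\|_\infty<\sqrt6$. Theorem 3 excludes all these budgets. Theorem 2(a) gives the upper bound. □

The same argument gives the lower bound if the linear gain is replaced by any fixed class-$\mathcal K$ function, or if $d$ is confined to any fixed ball around the origin.

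The lower bound has three limits. It says nothing about budgets below $\ell_0$. Its constants are large and have not been optimized. Finally, it concerns the momentum schedule of Algorithm 1: with periodic restarts, $O(\epsilon^{-1/2}\log(1/\epsilon))$ rounds suffice as $\epsilon\to0$ (Appendix B).

## 5. Worst-Case Example

There are twelve coupling constraints, grouped into three *channels* $c\in\mathbb Z_3$ of four rows each. Let $\sigma=(1,-1,1,-1)$. Define $\pi^c\in\{0,1\}^{12}$ by the blocks
$$
(1,1,0,0)\ \text{in channel }c,\qquad(1,1,1,1)\ \text{in channel }c+1,\qquad(0,0,0,0)\ \text{in channel }c-1 .
$$

Agent 1 has state $x^1\in\mathbb R^{12}$, input $(v,w)\in\mathbb R^3\times\mathbb R^{12}$, and identity weights. Its dynamics and constraints are
$$
x^1_{t+1}=w_t+d^1_t,\qquad\mathcal X^1=[-2,2]^{12},\qquad\mathcal X^1_f=[-1,1]^{12},
$$
$$
\mathcal U^1=\{(v,w):\ 2|v_c|\pi^{c+1}-\mathbf 1\le w\le\mathbf 1\ \text{ for all }c\in\mathbb Z_3\}.
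$$

Agent 2 is a transient load that starts the cycle. Its state $h\in\mathcal X^2=[-2,2]^3$ follows $h^+=(0,h_1,h_2)+d^2$, and its scalar input in $[-1,1]$ has no effect. We take $Q^2=\mathrm{Id}$, $R^2=1$, $P^2=\operatorname{diag}(3,2,1)$ and $\mathcal X^2_f=\{0\}$.

The coupling constraints are
$$
v\otimes\sigma+63\,(x^1+h_2\pi^1+h_3\pi^2)\le63\cdot\mathbf 1 . \tag{9}
$$

Assumption 1 holds with $K=0$, and $X=[-2,2]^{15}$ for $N\ge3$. The initial state is $x^1_0=0$, $h=(1,0,0)$. The zero plan is feasible and optimal there, with zero multipliers.

Along the trajectory of Theorem 3, $x^1_t=\pi^t+d^1_{t-1}$ for $t\ge3$, with superscripts on $\pi$ taken modulo 3. In each period the channels play three different roles.

- Channel $t+1$ *charges*. Its constraints are slightly inconsistent, so its multipliers grow to order $\ell^{3/2}$. Their effects on the input cancel.
- Channel $t$ *rings*. Two of its rows have become slack, so the cancellation ends. Its price oscillates and keeps its input saturated throughout the second half of the iterations.
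- Channel $t-1$ *drains*. All its rows are slack, and its multipliers return to zero.

Saturation of the ringing input forces $w=\pi^{t+1}$, which advances the roles by one channel. With the multipliers held at zero, the same agent would simply obey $x^1_{t+1}=d^1_t$.

## 6. Conclusion

A budget that makes warm-started ADA a contraction need not preserve the robustness of the regularized controller it approximates. Under Assumption 1, and among rules that use the second half of the iterates, the best worst-case threshold for an $\epsilon$-independent gain along admissible trajectories has order $\epsilon^{-2/3}$. The least-residual rule attains it. For the last-iterate rule we have shown only that the exponent lies between $2/3$ and $1$, and its exact value remains open.

## Appendix A. Proof of Theorem 1

Let $\Phi(x)=Ax+B\kappa_\epsilon(x)$. This map sends $X$ into $X$ and is uniformly Lipschitz by Lemma 2. We first study the undisturbed trajectory $x_{t+1}=\Phi(x_t)$.

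Let $(\nu_t,s_t)$ minimize $f(\nu,x_t)+\|s\|^2/(2\epsilon)$ subject to $\nu\in\mathcal Z(x_t)$ and $E\nu+Fx_t\le b+s$. Write $V_t$ for the optimal value and $f_t=f(\nu_t,x_t)$.

Shift $\nu_t$ and $s_t$ by one stage, appending the terminal law and a zero slack. By Assumption 1(iii), the result $(\tilde\nu_t,\tilde s_t)$ is feasible at $x_{t+1}$, and
$$
f(\tilde\nu_t,x_{t+1})\le f_t-\tfrac12\|x_t\|_Q^2,\qquad\|\tilde s_t\|\le\|s_t\| .
$$
Put $\delta_t=\|s_{t+1}-\tilde s_t\|$. Strong convexity in $s$ gives
$$
V_{t+1}+\delta_t^2/(2\epsilon)\le V_t-\tfrac12\|x_t\|_Q^2 . \tag{A.1}
$$
Since states and plans are bounded, $\sum_t\delta_t^2\le2\epsilon V_0\le C$.

The plan $\nu_{t+1}$ minimizes $f(\cdot,x_{t+1})$ over
$$
\{\nu\in\mathcal Z(x_{t+1}):E\nu+Fx_{t+1}\le b+s_{t+1}\},
$$
and $\tilde\nu_t$ violates these inequalities by at most $\delta_t$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation, where the constant depends only on the constraint matrix. As $f$ is Lipschitz on bounded sets,
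$$
f_{t+1}\le f_t-\tfrac12\|x_t\|_Q^2+C\delta_t .
$$
Summing and applying the Cauchy–Schwarz inequality yields
$$
\textstyle\sum_{t<T}\|x_t\|^2\le C(1+\sqrt T)\qquad\text{for all }T. \tag{A.2}
$$

By Lemma 2(ii) and $b>0$, there is a constant $r_0>0$ such that $\|x_t\|\le r_0$ implies $s_t=0$ and $V_t\le C\|x_t\|^2$. By (A.2), the trajectory enters this ball within a number of steps bounded independently of $\epsilon$ and $x_0$. Apply (A.1) from the time of entry onward. This gives
$$
\Sigma(x_0):=\textstyle\sum_{t\ge0}\|x_t\|^2\le C\|x_0\|^2 .
$$
Indeed, for $\|x_0\|\le r_0$ the bound is immediate, and otherwise the sum is at most a constant.

It follows that $\Sigma(x_1)=\Sigma(x_0)-\|x_0\|^2\le(1-1/C)\Sigma(x_0)$. Hence there is a constant $T$ such that $\|\Phi^T(x)\|\le\|x\|/2$ on $X$.

Define $\phi(x)=\sum_{t<T}\|\Phi^t(x)\|$. This function has a uniform Lipschitz constant $L_\phi$, and
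$$
\|x\|\le\phi(x)\le L_\phi\|x\|,\qquad\phi(\Phi(x))\le\phi(x)-\tfrac12\|x\| .
$$
Along any admissible trajectory of (1), therefore,
$$
\phi(x_{t+1})\le\phi(x_t)-\tfrac12\|x_t\|+L_\phi\big(\|B\|\,\|u_t-\kappa_\epsilon(x_t)\|+\|d_t\|\big). \tag{A.3}
$$
Setting $u_t=\kappa_\epsilon(x_t)$ and iterating proves the theorem. □

## Appendix B. Proof of Theorem 2

Let $r_t=\|\lambda^t-S^d_\epsilon(x_t)\|$. Apply Lemma 1 with $J=0$ and $\bar\lambda=S^d_\epsilon(x_t)$, so that $\mathcal E_0=r_t^2$. Strong convexity and Lemma 1(ii) give
$$
\|\lambda^{t+1}-\bar\lambda\|\le\|\mu_\ell-\bar\lambda\|+\|\lambda_\ell-\mu_\ell\|\le\Big(\frac2{\sqrt{\alpha\epsilon}}+4\Big)\frac{r_t}\ell . \tag{B.1}
$$

Lemma 1(i) also gives
$$
\varrho\textstyle\sum_{j\le\ell}\theta_j^2\|\mu_{j+1}-\lambda_j\|^2\le r_t^2,
$$
where $\mu_{\ell+1}$ is defined by (5) for the analysis only. The residual at $j=\ell$ is thus at most $Cr_t/\ell$. At least $\ell/3$ indices satisfy $\ell/2\le j<\ell$, and each has $\theta_j\ge\ell/4$. The least residual is thus at most $Cr_t/\ell^{3/2}$.

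Fix $\eta>0$. By (B.1) and Lemma 2(iii), a sufficiently large $C_1$ ensures in both cases (a) and (b) that
$$
\|\lambda^{t+1}-S^d_\epsilon(x_t)\|\le r_t/2,\qquad\|u_t-\kappa_\epsilon(x_t)\|\le\eta\,\epsilon r_t . \tag{B.2}
$$

Let $n_t=\epsilon\|\lambda^t\|$. Lemma 2(ii) and (B.2) give
$$
\epsilon r_t\le n_t+C_d\|x_t\|,\qquad n_{t+1}\le n_t/2+2C_d\|x_t\| .
$$
By (A.3), the quantity $U_t=\phi(x_t)+n_t/(8C_d)$ satisfies
$$
U_{t+1}\le U_t-\frac{\|x_t\|}4-\frac{n_t}{16C_d}+\eta L_\phi\|B\|\big(n_t+C_d\|x_t\|\big)+L_\phi\|d_t\| .
$$
For a sufficiently small constant $\eta$, this gives $U_{t+1}\le\beta U_t+L_\phi\|d_t\|$ with a constant $\beta<1$. The theorem follows. □

The last step uses only (B.2), which also justifies the remark on restarts. By (B.1), a call of Algorithm 1 with $\lceil4/\sqrt{\alpha\epsilon}+8\rceil$ rounds halves the dual error. Since $\nu(\cdot,x)$ is Lipschitz, $O(\log(1/\epsilon))$ successive calls achieve (B.2).

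## Appendix C. Proof of Theorem 3

Set
$$
c_1=2^{-23},\quad j_0=\lceil11/\sqrt\alpha\rceil,\quad J=\Big\lceil\big(10^5\ell^3/(c_1\alpha)\big)^{1/4}\Big\rceil .
$$

**Scalar recursions.** Consider one coordinate of (5), and write $\Delta_j=\mu_j-\mu_{j-1}$ with $\Delta_0=0$. Then $\lambda_j=\mu_j+\zeta_j\Delta_j$. While the projection is inactive,
$$
\Delta_{j+1}=\zeta_j\Delta_j+\alpha\varphi_j,
$$
where the *force* $\varphi_j$ is the corresponding coordinate of $g(\lambda_j,x)-\epsilon\lambda_j$.

Let $\Theta_j=\theta_{j-1}^2\theta_j$. For $j\ge1$,
$$
\zeta_j=\frac{\Theta_{j-1}}{\Theta_j},\qquad\frac{(j+1)^3}8\le\Theta_j\le(j+1)^3,\qquad\Delta_{j+1}=\frac\alpha{\Theta_j}\sum_{i=1}^j\Theta_i\varphi_i . \tag{C.1}
$$

Define $D_0=0$, $D_{j+1}=\zeta_jD_j+1$ and $G_j=\sum_{i\le j}D_i$. Clearly $D_j\le j$. Induction gives $D_j\ge\theta_{j-1}/2$, because
$$
\frac{\zeta_j\theta_{j-1}}2+1=\frac{\theta_j^2-\theta_j-\theta_{j-1}}{2\theta_j}+1\ge\frac{\theta_j}2 .
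$$
Hence $j^2/8\le G_j\le j^2$. A unit force moves $\mu_j$ by $\alpha G_j$, and the displacement is monotone in the forces.

Put $W=\alpha G_J$ and $Y=28W$, so that $Y=O(\ell^{3/2})$. Choose $\ell_0$ large and $c_0$ small enough that the hypotheses of the theorem imply
$$
c_1J\ge2j_0,\qquad J+1\le\ell/2,\qquad\epsilon Y\le4c_1,\qquad\alpha\epsilon\ell\le1/2 . \tag{C.2}
$$

**Reduction to the channels.** Suppose that the multipliers of stages $1,\dots,N-1$ vanish. We verify this at the end of the proof. The planned inputs at those stages are then zero, and the first input minimizes
$$
\tfrac12\|v\|^2+\|w\|^2+\textstyle\sum_cz_cv_c\quad\text{over }\mathcal U^1 .
$$
Here the *price* $z_c$ is the inner product of $\sigma$ with the stage-0 multipliers of channel $c$.

For given $v\in[-1,1]^3$, the optimal $w$ is the componentwise maximum
$$
w=\max_c\big[2|v_c|\pi^{c+1}-\mathbf 1\big]_+ . \tag{C.3}
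$$
With this $w$, the function $\frac12\|v\|^2+\|w\|^2$ is even in $v_c$ and strictly increasing in $|v_c|$, with slope at most $1+6\cdot4=25$. Whatever the other prices are, it follows that
$$
|v_c|\le1,\qquad z_c=0\Rightarrow v_c=0,\qquad|z_c|\ge26\Rightarrow v_c=-\operatorname{sign}z_c . \tag{C.4}
$$

In the next three lemmas, $\lambda_j,\mu_j\in\mathbb R^4$, $z_j$ and $v_j$ refer to a single channel at iteration $j$. Its force is
$$
v_j\sigma+o-\epsilon\lambda_j,
$$
where the *offset* $o$ is the channel's block of $63(x^1+h_2\pi^1+h_3\pi^2-\mathbf 1)$.

**Lemma 3** (Draining). A row with offset $-63$ and initial value $\mu_0\ge0$ satisfies
$$
\lambda_j\le\mu_j\le[\mu_0-62\alpha G_j]_+ .
$$
In particular, $\lambda_j=\mu_j=0$ whenever $62\alpha G_{j-1}\ge\mu_0$.

*Proof:* We show by induction that $\Delta_j\le0$, and that $\Delta_j\le-62\alpha D_j$ if $\mu_j>0$. The inductive step is clear when $\mu_{j+1}=0$. Otherwise
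$$
0<\mu_{j+1}\le(1-\alpha\epsilon)\lambda_j-62\alpha .
$$
Then $\mu_j\ge\lambda_j>0$, and $\Delta_{j+1}\le\zeta_j\Delta_j-62\alpha\le-62\alpha D_{j+1}$. Summing the increments proves the lemma. □

**Lemma 4** (Charging). There is $q>0$, depending only on $\alpha,\epsilon,\ell$, with
$$
1/q\le8\epsilon+32/(\alpha\ell^2)
$$
and the following property. If $\lambda_0=0$, $o\ge0$ and $\sigma^\top o=0$, then $z_j=v_j=0$ for all $j$, and $\lambda_\ell=qo$.

*Proof:* Let $(m_j,q_j)$ be the iterates $(\mu_j,\lambda_j)$ of Lemma 1 for the scalar function $\frac\epsilon2s^2-s$ on $s\ge0$, started at zero. By (C.4) and induction, the channel has $\mu_j=m_jo$, $\lambda_j=q_jo$ and $z_j=v_j=0$. Set $q=q_\ell$.

Let $\tau=\alpha\theta_{\ell-1}^2$, and use the comparison point $\bar s=(\epsilon+1/\tau)^{-1}$. The inequality $\mathcal E_\ell\le\mathcal E_0=\bar s^2$ gives
$$
(\omega_\ell-\bar s)^2\le2\tau m_\ell-\tau\bar s .
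$$
Thus $m_\ell\ge\bar s/2$ and $\omega_\ell\ge-\sqrt{2\tau m_\ell}$. Conditions (C.2) imply $\ell\ge64$ and $\alpha\epsilon\le1/128$, so $\bar s\ge64\alpha$. By (6),
$$
q\ge m_\ell/2-\sqrt{2\alpha m_\ell}\ge m_\ell/4\ge\bar s/8 .
$$
Finally, $\tau\ge\alpha\ell^2/4$. □

**Lemma 5** (Ringing). Suppose that one channel has price zero throughout, and a second has offset $-63\cdot\mathbf 1$ and a given initial value $\Lambda'\in[0,2Y]^4$. Let the third have offset $(\epsilon Y,\epsilon Y,-63,-63)$. Then the third channel has an initial value $\Lambda\in[0,2Y]^4$, with $\sigma^\top\Lambda=0$, for which
$$
|v_j|=1\quad(J\le j\le\ell),\qquad\lambda_\ell\in[0,2Y]^4 .
$$

*Proof:* Consider the initial values
$$
\Lambda(a)=(Y+a_1,\ Y-a_1,\ a_2,\ 2a_1+a_2),\qquad a\in[5W,10W]\times[0,8W].
$$
They lie in $[0,2Y]^4$ and are orthogonal to $\sigma$.

Write the first two coordinates of $\mu_j$ as $Y\pm\bar y_j$, and those of $\lambda_j$ as $Y\pm y_j$. In this proof, $\Delta_j=\bar y_j-\bar y_{j-1}$. As long as $\bar y$ remains in $[-Y,Y]$, these two rows are not projected, the representation is preserved, and
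$$
y_j=\bar y_j+\zeta_j\Delta_j,\qquad\bar y_{j+1}=y_j+\alpha(v_j-\epsilon y_j). \tag{C.5}
$$
We first show that $(\bar y_J,\Delta_J)$ can be placed anywhere in a large rectangle. An area estimate then shows that some point of this rectangle keeps the input saturated.

*Step 1: the first $J$ iterations.* By induction and (C.2), the force in (C.5) has magnitude at most $2$ for $j\le J$, and
$$
|\bar y_j-a_1|\le2\alpha G_j,\qquad|y_j-a_1|\le4\alpha G_j,\qquad W\le y_j\le14W. \tag{C.6}
$$

Rows 3 and 4 start at values at most $28W$. Since $J\ge16$, we have $D_J\le G_J/2$, and so $62\alpha G_{J-1}\ge31W$. By Lemma 3, these rows vanish for all $j\ge J$. From then on, $z_j=2y_j$.

By (C.1),
$$
\Upsilon(a):=\frac{\Delta_J}\alpha+D_J=\frac1{\Theta_{J-1}}\sum_{i=1}^{J-1}\Theta_i(1+v_i-\epsilon y_i).
$$
We evaluate the map $a\mapsto(\bar y_J,\Upsilon)$ on the four sides of its domain.

By (C.6), $\bar y_J\le7W$ when $a_1=5W$, and $\bar y_J\ge8W$ when $a_1=10W$.

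When $a_2=0$, row 3 stays at zero. Lemma 3 and (C.6) then give, for $j\le J$,
$$
z_j\ge\min\{2a_1,62\alpha G_j\}-8\alpha G_j\ge2\alpha G_j\ge\alpha j^2/4 .
$$
Thus $v_j=-1$ for $j_0\le j\le J$, and $\Upsilon\le2j_0\le c_1J$.

When $a_2=8W$, we claim that $v_j=0$ for $j\le J/8$. Until a projection acts, $z_j$ starts at zero and is driven by the force $4v_j-\epsilon z_j$, so $z_j=v_j=0$ by (C.4). During this time the forces on rows 3 and 4 are at least $-63-28\epsilon W\ge-64$. The unprojected values of these rows at an iteration $j\le J/8$ are therefore at least
$$
8W-64\alpha G_j\ge8W-\alpha J^2\ge0 .
$$
No projection acts up to that iteration, which proves the claim. Since $1+v_i\ge0$ for all $i$,
$$
\Upsilon\ge\frac{\lfloor J/8\rfloor^4}{32J^3}-14\epsilon WJ\ge4c_1J-2c_1J=2c_1J .
$$

The map $a\mapsto(\bar y_J,\Upsilon)$ is continuous. The Poincaré–Miranda theorem states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if its $k$th component is nonpositive on the lower $k$th face and nonnegative on the upper one, for $k=1,2$ (Kulpa, 1997). Applying it after subtracting a target point shows that $(\bar y_J,\Delta_J)$ attains every point of
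$$
\mathcal R=\{(\bar y,\Delta):\ 7W\le\bar y\le8W,\ \ c_1J\le\Delta/\alpha+D_J\le2c_1J\}.
$$
This rectangle has area $c_1\alpha JW$.

*Step 2: a reference iteration.* From each point of $\mathcal R$, run (C.5) for $j\ge J$ with $v_j$ replaced by $-\operatorname{sat}(y_j/13)$. This is the iteration of Lemma 1 on $\Omega=\mathbb R$ for the regularized Huber function $\chi$ defined by
$$
\chi(0)=0,\qquad\chi'(y)=\operatorname{sat}(y/13)+\epsilon y .
$$
The lemma applies because $L\ge1$: a stage-0 diagonal entry of $EH^{-1}E^\top$ equals $1$.

On $\mathcal R$ we have $|\Delta_J|\le\alpha J$ and $\chi(\bar y_J)\le16W$. Using $\alpha J^2\le8W$, we also get
$$
|\omega_J|=|\bar y_J+(\theta_{J-1}-1)\Delta_J|\le16W .
$$
With the minimizer $0$ as comparison point, it follows that $\mathcal E_J\le512W^2\le Y^2$. Lemma 1(ii), together with the bound on $\Delta_J$, gives
$$
|\bar y_j|\le Y,\qquad|y_j|\le Y,\qquad|\Delta_j|\le4Y/j\qquad(j\ge J). \tag{C.7}
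$$

*Step 3: the area estimate.* Each reference step $(\bar y_j,\Delta_j)\mapsto(\bar y_{j+1},\Delta_{j+1})$ is injective. Indeed, the image determines $\bar y_j=\bar y_{j+1}-\Delta_{j+1}$. It determines $y_j$ because $y-\alpha\chi'(y)$ is strictly increasing. It then determines $\Delta_j$ because $\zeta_j>0$.

On each of the half-planes $y_j>13$ and $y_j<-13$, the step is affine with determinant
$$
\det\begin{pmatrix}1-\alpha\epsilon&(1-\alpha\epsilon)\zeta_j\\-\alpha\epsilon&(1-\alpha\epsilon)\zeta_j\end{pmatrix}=(1-\alpha\epsilon)\zeta_j .
$$

For $J\le j\le\ell$, let $\mathcal B_j\subseteq\mathcal R$ consist of the points for which $j$ is the first index with $|y_j|\le13$. On $\mathcal B_j$, the map from iteration $J$ to iteration $j$ is injective and piecewise affine. By (C.1) and (C.2), it multiplies area by
$$
(1-\alpha\epsilon)^{j-J}\,\frac{\Theta_{J-1}}{\Theta_{j-1}}\ge\frac{J^3}{16j^3}.
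$$
By (C.7), its image lies in the parallelogram
$$
\{|\bar y+\zeta_j\Delta|\le13,\ \ |\Delta|\le4Y/j\},
$$
which has area $208Y/j$. Consequently,
$$
\sum_{j=J}^\ell\operatorname{area}(\mathcal B_j)\le\frac{3328\,Y\ell^3}{J^3}<\frac{10^5\,W\ell^3}{J^3}\le c_1\alpha JW=\operatorname{area}(\mathcal R).
$$

Some point of $\mathcal R$ therefore has $|y_j|>13$ for all $J\le j\le\ell$. By Step 1, we can choose $a$ to reach it. By (C.4), (C.7) and induction, the true iteration coincides with this reference trajectory up to iteration $\ell$. Hence $|v_j|=1$ for $J\le j\le\ell$, and
$$
\lambda_\ell=(Y+y_\ell,\ Y-y_\ell,\ 0,\ 0)\in[0,2Y]^4 .\qquad\square
$$

**Closing the loop.** Take $d^2=0$, and read channel indices modulo 3. We define two sequences in $[0,2Y]^4$, starting from $\Lambda'_2=0$. Given $\Lambda'_t$, let $\Lambda_t$ be the initial value supplied by Lemma 5, and let $\Lambda'_{t+1}$ be the final value of that ringing channel.

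For $t\ge1$, define $63\,d^1_{t-1}$ by the blocks
$$
(\epsilon Y,\epsilon Y,0,0)\ \text{in channel }t,\qquad\Lambda_{t+1}/q\ \text{in channel }t+1,\qquad0\ \text{in channel }t-1,
$$
except that the first of these blocks is zero when $t=1$.

At $t=0$, all multipliers and inputs remain zero. At $t=1$ we have $h=(0,1,0)$. Channel 2 charges to $\Lambda_2$ by Lemma 4. The other two channels have nonpositive offsets and stay at zero. All planned inputs again vanish.

We claim that, at every $t\ge2$,
$$
x^1_t+h_2\pi^1+h_3\pi^2=\pi^t+d^1_{t-1},
$$
and that channels $t$, $t+1$ and $t-1$ start from $\Lambda_t$, $0$ and $\Lambda'_t$, respectively. This holds at $t=2$, where $h=(0,0,1)$. Suppose that it holds at time $t$.

- By Lemma 4, channel $t+1$ has price zero throughout and ends at $\Lambda_{t+1}$.
- By Lemma 3, channel $t-1$ vanishes for $j\ge J+1$, because $62W\ge2Y$.
- By Lemma 5, channel $t$ has a saturated input for $J\le j\le\ell$ and ends at $\Lambda'_{t+1}$.

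By (C.2) and (C.3), every iterate with $\ell/2\le j\le\ell$ has $w=\pi^{t+1}$. Every output rule therefore applies this $w$. Since $h=0$ from time 3 on, the claim holds at $t+1$.

It remains to check the later stages. While their multipliers vanish, their constraint values are
$$
63(w+h_1\pi^1+h_2\pi^2-\mathbf 1)\ \text{at stage 1},\qquad63(h_1\pi^2-\mathbf 1)\ \text{at stage 2},
$$
and $-63\cdot\mathbf 1$ afterwards. For $t\le1$ these values are nonpositive because $w=0$. For $t\ge2$ they are nonpositive because $h_1=h_2=0$ and $w\le\mathbf 1$. By induction over the iterations, these multipliers stay at zero.

Finally, Lemma 4 gives
$$
\|d\|_\infty\le CY(\epsilon+1/q)\le C\big(\epsilon\ell^{3/2}+\ell^{-1/2}\big),
$$
which is (8). After adjusting $\ell_0$ and $c_0$, this bound is at most $1$, so the trajectory stays in $X=[-2,2]^{15}$.

For $t\ge3$ we have $x^1_t=\pi^t+d^1_{t-1}$ with $d^1_{t-1}\ge0$. Hence $\|x_t\|\ge\|\pi^t\|=\sqrt6$. If a single iterate is applied at a time $t\ge2$, the input of channel $t$ is $\pm1$, while rows 1 and 2 of that channel have nonnegative offsets. One of these rows is violated by at least $1$. □
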